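\documentclass[a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title[Repeated Adaptive Sampling]{Repeated Adaptive Sampling Biases Beliefs:\\ The Hot Stove Effect over Any Horizon and under Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who draws more observations from an alternative when its record is good tends to underrate it. Denrell (2024) proved this for a learner who adjusts the sample size once. We prove it for any number of adjustments and every payoff distribution with a finite mean, and we give an exact formula for the bias. The known sign theorems for bandits do not cover this case, because a higher payoff can now lower the total sample size. We then let two alternatives compete, with sample sizes governed by the gap between their averages. For payoffs with finite positive variances, the negativity bias holds throughout this class of policies if and only if both distributions are normal. With three normal alternatives it can be reversed. We also extend Denrell's results on recency-weighted and Bayesian learners to any horizon, the latter for every symmetric prior.
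\end{abstract}

\maketitle

\section{Introduction}

A learner who returns to what has worked collects much evidence against overly favorable impressions and little against overly unfavorable ones. The resulting pessimism is known as the hot stove effect (Denrell and March, 2001; Denrell, 2005, 2007). In the early models the learner either tries an alternative or avoids it. Denrell (2024) showed that avoidance is not essential. His learner takes a first sample and then a second, whose size is a strictly increasing function of the first average. His main theorem states that the pooled average is biased downward. The covariance formula behind it is also known in the theory of two-stage clinical trials (Brannath, K\"onig and Bauer, 2006; see Broberg and Miller, 2017).

Most learners adjust more than once. A buyer revises the size of an order every quarter, and an experimenter reallocates subjects after every batch. For long horizons the strongest results on the sign of the bias that we know of come from the study of bandits. Nie, Tian, Taylor and Zou (2018) proved a negative bias for a broad class of rules that draw one observation per period. Shin, Ramdas and Rinaldo (2019) unified this with the stopping theorem of Starr and Woodroofe (1968). For a fixed alternative their condition is that raising any one of its payoffs, with all other payoffs held fixed, never lowers its total sample size. Shin, Rinaldo and Ramdas (2020) showed that the average of every nondecreasing function of the payoffs is then biased downward. More recently, Wang, Chen and Lu (2026) found the asymptotic size of the bias for stable index rules, again with one observation per period.

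Denrell's two-period model satisfies the condition of Shin and coauthors. With three periods it need not, and even the conclusion of their 2020 theorem can fail. In this paper we show that the average is nevertheless biased downward after any number of periods, for every payoff distribution with a finite mean (Theorem 1). The bias is a sum of explicit terms of one sign, and it vanishes only when the total sample size is constant.

We also ask what happens when an alternative is judged against a rival that is itself being learned about. With one observation per period the rival makes no difference to the sign (Nie et al., 2018, Proposition 2). With samples of varying size it does. If both payoff distributions are normal, the negativity bias holds whenever the sample size increases with the gap between the two averages, however the sampling of the rival depends on past gaps. No other pair of distributions with finite positive variances has this property (Theorem 4). This determines the sign of the bias in batched two-armed normal bandits under greedy and logit allocation with arbitrary batch sizes, and under Thompson sampling with moderate ones. We give examples of a positive bias with two non-normal alternatives under the greedy rule, and with three normal alternatives (Theorem 5).

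The same method carries Denrell's other conclusions to any horizon. These concern the share of learners who underestimate, recency-weighted beliefs, and Bayesian beliefs (Theorems 2, 3 and 6).

\section{Illustration}

Let the payoff be $-3$, $0$ or $1$ with probabilities $0.1$, $0.8$ and $0.1$, so that its mean is $u=-0.2$. The learner draws once in period one. In period two she draws twice if the average is positive, and otherwise not at all. In period three she draws $200$ times if the average is nonnegative, and otherwise $100$ times. Each sample size is thus a nondecreasing function of the current average.

The total sample size is not monotone in the payoffs. The sequence $0,-3,0,\dots$ leads to $201$ draws. Raising the first payoff to $1$ exposes the $-3$ in period two and cuts the total to $103$.

After period two, let $S$ be the sum of the deviations of the observed payoffs from $u$. Let $C$ be the number of payoffs equal to $1$, minus $0.1$ times the number of draws. There are four cases. Here and below, $E[Z;G]$ means $E[Z1_G]$.
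\[
\begin{array}{lccc}
\text{case} & \text{total draws} & E[S;\text{case}] & E[C;\text{case}]\\ \hline
x_1=-3 & 101 & -0.28 & -0.01\\
x_1=0 & 201 & 0.16 & -0.08\\
x_1=1,\ \min(x_2,x_3)=-3 & 103 & -0.0276 & 0.0153\\
x_1=1,\ \min(x_2,x_3)\ge 0 & 203 & 0.1476 & 0.0747
\end{array}
\]
The draws of period three add nothing in expectation to either sum. Dividing each entry by the total number of draws and adding therefore gives the bias. For the final average it is about $-1.5\times10^{-3}$. For the observed frequency of the best payoff it is about $+2.0\times10^{-5}$.

The second number is small, but its sign matters. The learner overestimates the frequency of the best outcome, which is impossible under the condition of Shin et al.\ (2020). Yet she underestimates the mean. A general proof must use something particular to the average.

\section{Intuition}

One cannot simply repeat the two-period argument. After period two the number of observations is random and correlated with the average. Further sampling also shrinks the negative error already present, so the expected average need not fall from one period to the next.

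It is better to follow a forecast of the final error. Suppose the deviations from $u$ observed so far sum to $S$. If the final number of draws were fixed now at $L$, the expected final error would be $S/L$. Take for $L$ the \emph{projected sample size}: the total the learner would reach if, from now on, she acted as though her average were exactly $u$.

At the outset $L$ is a constant and $S/L$ has mean zero. Each actual decision then revises $L$. If $S>0$, the learner draws at least as much as projected, and a positive number is divided by more. If $S<0$, she draws at most as much as projected, and a negative number is divided by less. In both cases the forecast can only fall. At the end it equals the actual error.

Replacing the decisions of one policy by those of another, one period at a time, is a familiar device in dynamic programming. What makes it work here is the choice of the comparison policy.

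\section{General Theorem for Any Number of Periods}

The payoffs $x_1,x_2,\dots$ are independent and identically distributed with finite mean $u$. There are $T\ge2$ periods. By the end of period $t$ the learner has seen the first $N_t$ payoffs, whose average is $\bar x_t$, and she holds a belief $b_t$. The sample sizes are given by
\[
N_1=k\ge1,\qquad N_{t+1}=N_t+n_t(b_t,N_t),
\]
where each $n_t$ takes values in $\{0,1,2,\dots\}$. We call the policy \emph{increasing} if, for every $t$,
\begin{itemize}
\item[(a)] $n_t(b,N)$ is nondecreasing in $b$, and
\item[(b)] $N+n_t(b,N)$ is nondecreasing in $N$.
\end{itemize}
We call it \emph{decreasing} if $n_t(b,N)$ is nonincreasing in $b$ and (b) holds. These conditions are required only for those $N$ that some sequence of real numbers $b_1,\dots,b_{t-1}$ would produce.

Condition (b) says that a learner with fewer observations does not overtake one with more observations and the same belief. It is automatic when the sample size depends on the belief and the period alone, as in Denrell's model. It is also automatic when at most one observation is drawn per period.

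For a reference value $c$, define the projected sample sizes $L_t$ by
\begin{equation}\label{proj}
\Lambda_T(N)=N,\qquad \Lambda_t(N)=\Lambda_{t+1}\bigl(N+n_t(c,N)\bigr),\qquad L_t=\Lambda_t(N_t).
\end{equation}
Unless stated otherwise, $c=u$. If the policy does not depend on $N$, then $L_t=N_t+n_t(u)+\dots+n_{T-1}(u)$.

\head{Theorem 1:} Let $b_t=\bar x_t$. i) For every increasing policy,
\begin{equation}\label{main}
E[\bar x_T]=u-\sum_{t=1}^{T-1}E\left[N_t\,|\bar x_t-u|\,\Bigl|\frac1{L_t}-\frac1{L_{t+1}}\Bigr|\right].
\end{equation}
Moreover, $E[\bar x_T]=u$ if $N_T$ is almost surely constant, and $E[\bar x_T]<u$ otherwise. ii) For every decreasing policy the sum is added instead of subtracted, and $E[\bar x_T]>u$ unless $N_T$ is almost surely constant.

\head{Proof:} In the Appendix.
\medskip

Theorem 1 of Denrell (2024) is contained in the case $T=2$. Dropping strict monotonicity is useful even there, since an integer-valued function cannot be strictly increasing on an interval. Randomized policies are covered by conditioning on the randomization, provided that it is independent of the payoffs and each realized policy is increasing.

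Condition (b) cannot be omitted. Let the payoffs be $\pm1$ with equal probability and let $k=1$. Draw once in period two if $x_1=1$, and draw twice in period three if $N_2=1$. Make no other draws. Then (a) holds, but $E[\bar x_3]=\frac12\cdot\frac12-\frac12\cdot\frac13>0$.

Formula \eqref{main} also shows that the bias can remain as large in order as the standard error. Let the payoffs be normal with variance $\sigma^2$, and let the sample size be $h$ when $\bar x_t>u$ and $l$ otherwise, where $h>l\ge1$. Since $N_t$ is a bounded stopping time and $N_t\ge t$, optional sampling gives $E[N_t(\bar x_t-u)^+]\ge\sigma\sqrt{t/(2\pi)}$. Hence
\[
u-E[\bar x_T]\ \ge\ \frac{(h-l)\,\sigma}{\sqrt{2\pi}\,(k+(T-1)h)^2}\sum_{t=1}^{T-1}\sqrt t ,
\]
and the right side is of order $T^{-1/2}$.

For symmetric unimodal payoffs, underestimation is also the more frequent error at every horizon.

\head{Theorem 2:} Let $b_t=\bar x_t$, and suppose the payoffs have a density that is a nonincreasing function of $|x-u|$. Then $P(\bar x_T<u)\ge1/2$ for every increasing policy, and $P(\bar x_T>u)\ge1/2$ for every decreasing policy. The inequalities are strict if the density is strictly decreasing in $|x-u|$ and $N_T$ is not almost surely constant.

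\head{Proof:} In the Appendix.

\section{Other Learning Models}

Suppose the learner starts from a fixed estimate $z_0$ and revises it after every draw by
\[
z_j=(1-\alpha_j)z_{j-1}+\alpha_jx_j ,
\]
with fixed weights $\alpha_j\in[0,1]$. A constant weight gives the recency model of Denrell (2024, Theorem 3). The weights $1/j$ give the average, and the weights $1/(j+j_0)$ give an average shrunk toward $z_0$.

\head{Theorem 3:} Let $b_t=z_{N_t}$. For every increasing policy,
\[
E[b_T]\le u+(z_0-u)\prod_{j=1}^{L_1}(1-\alpha_j).
\]
In particular, $E[b_T]\le u$ if $z_0\le u$. For a decreasing policy the displayed inequality is reversed. In both cases it is strict if $0<\alpha_j<1$ for all $j>k$ and $N_T$ is not almost surely constant.

\head{Proof:} In the Appendix.

\section{Competing Alternatives}

Call the alternative considered so far A. Now add a rival B, whose payoffs $y_1,y_2,\dots$ are independent and identically distributed with mean $v$, and independent of those of A. After period $t$ the rival has been sampled $M_t$ times, where $M_1\ge1$ is fixed, and its average is $\bar y_t$. The learner responds to the gap
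\[
D_t=\bar x_t-\bar y_t .
\]
Under a \emph{gap policy}, she samples A in period $t+1$ exactly $n_t(D_t,N_t)$ times, where the functions $n_t$ satisfy (a) and (b). The number of times she samples B may be any measurable function of $D_1,\dots,D_t$. For example, B may receive what is left of a fixed budget.

Theorem 1 does not settle this case, even if we condition on the payoffs of B. The payoffs of A affect how often B is sampled, and so they move the standard against which A is later judged.

\head{Theorem 4:} Let the payoffs of A and B have finite positive variances $\sigma_A^2$ and $\sigma_B^2$.

i) If both distributions are normal, then $E[\bar x_T]\le u$ and $P(\bar x_T<u)\ge1/2$ for every $T$ and every gap policy. Both inequalities are strict unless $N_T$ is almost surely constant.

ii) If at least one of the distributions is not normal, then $E[\bar x_T]>u$ for some $T$ and some gap policy.

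\head{Proof:} In the Appendix.
\medskip

Part i) combines the projected sample size with the translation invariance that Robbins and Siegmund (1974) used in sequential tests for two normal populations. Part ii) reduces to two classical characterizations of the normal law, due to Stein (1972) and to Kagan, Linnik and Rao (1965).

Part i) applies to the usual ways of dividing a batch. Suppose each alternative is sampled $k$ times in period one. In period $t+1$ a fixed budget of $K_t\ge1$ draws is divided, with share $p_t$ for A. Under \emph{proportional} division, A receives $K_tp_t$ draws, rounded to the nearest integer with ties rounded up. Under \emph{random} division, each draw goes to A independently with probability $p_t$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\head{Corollary 1:} Let both payoff distributions be normal. Then $E[\bar x_T]\le u$ and $P(\bar x_T<u)\ge1/2$ for all $T$, and likewise for B, in each of the following cases.

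i) The share $p_t$ is a nondecreasing function of $D_t$, as under the greedy, $\varepsilon$-greedy and logit rules. The budgets are arbitrary, and either kind of division is used.

ii) The share is that of Thompson sampling with flat priors,
\[
p_t=\Phi\Bigl(D_t\big/\sqrt{\sigma_A^2/N_t+\sigma_B^2/M_t}\Bigr),
\]
and either division is proportional and all $K_t\le 8k$, or division is random and all $K_t\le k+1$. In this case the inequalities are strict.

\head{Proof:} In the Appendix.
\medskip

We do not claim that the budget limits in ii) are the best possible. Also, the policies that prove Theorem 4 ii) use the full freedom allowed in sampling the rival, so that theorem does not say which distributions would suffice for budget-splitting rules alone. The next result shows that even the greedy rule needs some restriction on the distributions. It also shows that normality is not enough once there are three alternatives.

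\head{Theorem 5:} i) There are two alternatives with two-point payoff distributions for which $E[\bar x_3]>u$ under the greedy rule with $k=1$, $K_1=1$ and $K_2=8$. (The greedy rule gives the whole budget to the alternative with the higher average.)

ii) For three alternatives with standard normal payoffs there is a four-period policy under which the final average of one of them has positive expectation. Under this policy each sample size is a nondecreasing function of the amount by which the average of the sampled alternative exceeds that of one other alternative.

\head{Proof:} In the Appendix.

\section{Bayesian Learners}

Return to a single alternative, and let its mean $\theta$ be drawn from a prior with mean $m$. Given $\theta$, the payoffs are independent and normal with known variance $\sigma^2>0$. The belief $b_t$ is now the posterior mean. It satisfies $E[b_T]=m$ under any policy, so any asymmetry must lie in the shape of its distribution. Le Mens and Denrell (2011) found such asymmetries among rational learners who choose which alternative to sample. Denrell (2024, Theorem 5) showed that with two periods and a normal prior most learners end below $m$. Neither restriction is needed.

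\head{Theorem 6:} Suppose the prior is symmetric about $m$ and is not a point mass, and that $N_T$ is not almost surely constant. Then i) $P(b_T<m)>1/2$ for every increasing policy, and ii) $P(b_T>m)>1/2$ for every decreasing policy.

\head{Proof:} In the Appendix.
\medskip

The probabilities here are taken over both $\theta$ and the payoffs, and the belief is compared with the prior mean $m$ rather than with $\theta$.

\section{Implications for Explaining Biased Beliefs}

When an alternative is measured against a fixed standard, the sampling explanation of pessimism requires very little. The learner may revise her effort as often as she likes, by rules that change over time, and the payoffs may be skewed or heavy-tailed. When alternatives are measured against each other, the explanation requires more. It is secure for two alternatives with normal payoffs and policies based on the gap. In other settings a learner who always favors the apparent leader can come to overrate a given alternative. Observed optimism is therefore not, by itself, evidence against adaptive sampling as the source of a bias.

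\section*{Appendix}

Write $S_n=\sum_{j\le n}(x_j-u)$. On the event $N_t=n$, the history of the first $t$ periods involves no payoff of A beyond $x_n$. Consequently, outside the Bayesian model, the unused payoffs $x_{N_t+1},x_{N_t+2},\dots$ are independent of that history and have their original joint distribution.

\head{Lemma 1:} Consider an increasing policy that responds to random variables $b_1,\dots,b_{T-1}$, and define $L_t$ by \eqref{proj} for some $c$. Let $q_1,q_2,\dots$ be integrable random variables such that each $q_{L_t}$ is integrable. Let $\mathcal F_t$ be a $\sigma$-field for which $b_1,\dots,b_t$ are measurable, and put $V_t(L)=E[q_L\mid\mathcal F_t]$. Then $L_1$ is constant,
\begin{equation}\label{dir}
L_{t+1}\ge L_t\ \text{ if } b_t\ge c,\qquad L_{t+1}\le L_t\ \text{ if } b_t\le c,
\end{equation}
and
\begin{equation}\label{tel}
E[q_{N_T}]=E[q_{L_1}]+\sum_{t=1}^{T-1}E\bigl[V_t(L_{t+1})-V_t(L_t)\bigr].
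\end{equation}
Suppose further that, on the range $L\ge N_t$, the function $V_t(L)$ is nonincreasing when $b_t>c$ and nondecreasing when $b_t<c$. Then $E[q_{N_T}]\le E[q_{L_1}]$. This inequality is strict if the monotonicity is strict and $N_T$ is not almost surely constant. For a decreasing policy, the inequalities between $L_{t+1}$ and $L_t$ and between the two expectations are reversed.

\head{Proof of Lemma 1:} By (b) and backward induction, each $\Lambda_t$ is nondecreasing and satisfies $\Lambda_t(N)\ge N$. We have
\[
L_{t+1}=\Lambda_{t+1}\bigl(N_t+n_t(b_t,N_t)\bigr),\qquad L_t=\Lambda_{t+1}\bigl(N_t+n_t(c,N_t)\bigr).
\]
So (a) gives \eqref{dir}. Both $L_t$ and $L_{t+1}$ are $\mathcal F_t$-measurable and at least $N_t$. Splitting according to their countably many values gives
\[
E[q_{L_{t+1}}-q_{L_t}\mid\mathcal F_t]=V_t(L_{t+1})-V_t(L_t).
\]
Since $L_1=\Lambda_1(k)$ and $L_T=N_T$, summing over $t$ yields \eqref{tel}.

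Under the monotonicity assumption, \eqref{dir} makes every difference in \eqref{tel} nonpositive. If $N_T$ is not almost surely constant, then $P(L_{t+1}\ne L_t)>0$ for some $t$. On that event $b_t\ne c$, so strict monotonicity makes the difference negative. The decreasing case is the same with the signs reversed. \qed

\head{Proof of Theorem 1:} Take $q_L=S_L/L$, and let $\mathcal F_t$ be generated by the history of the first $t$ periods. For any $\mathcal F_t$-measurable $L\ge N_t$, the variable $q_L$ is a convex combination of $q_{N_t}$ and unused deviations $x_j-u$, with $\mathcal F_t$-measurable weights. Hence $E|q_L|\le E|q_{N_t}|+E|x_1-u|$. By induction, all $q_{N_t}$ and $q_{L_t}$ are integrable.

For $L\ge N_t$ we have $V_t(L)=N_t(\bar x_t-u)/L$, and $E[q_{L_1}]=0$. Thus \eqref{tel} reads
\[
E[\bar x_T]-u=\sum_{t=1}^{T-1}E\left[N_t(\bar x_t-u)\Bigl(\frac1{L_{t+1}}-\frac1{L_t}\Bigr)\right].
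\]
By \eqref{dir}, each integrand is nonpositive for an increasing policy. It is nonnegative for a decreasing one. This proves both formulas, and Lemma 1 gives the strict inequalities. If $N_T=n$ almost surely, then $\bar x_T-u=S_n/n$ almost surely, and this has mean zero. \qed

\medskip
The next lemma, a form of the reflection principle, serves for Theorems 2 and 6. For random walks it corresponds to Lemma 1 of Denrell (2024).

\head{Lemma 2:} Let $(S_n)_{n\ge1}$ be a Markov chain on the real line. Suppose its transition densities satisfy $p_n(-s,-y)=p_n(s,y)$ for all $s,y$, and $p_n(s,y)\ge p_n(s,-y)$ for $s,y>0$. Then $\psi_{n,L}(s)=E[\sgn S_L\mid S_n=s]$ is odd in $s$, and for $s>0$ it is nonincreasing in $L\ge n$. It is strictly decreasing in $L$ if $p_j(s,y)>p_j(s,-y)>0$ for all $j$ and all $s,y>0$.

\head{Proof of Lemma 2:} Let $P_j$ be the transition operator at step $j$. If $g$ is bounded and odd, then $P_jg$ is odd, and
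\[
P_jg(s)=\int_0^\infty\bigl[p_j(s,y)-p_j(s,-y)\bigr]g(y)\,dy .
\]
So $P_j$ preserves the class of bounded odd functions that are nonnegative on $(0,\infty)$. The function $g_L=\sgn-P_L\sgn$ is in this class, since $g_L(s)=2\int_0^\infty p_L(s,-y)\,dy$ for $s>0$. Therefore so is
\[
\psi_{n,L}-\psi_{n,L+1}=P_n\cdots P_{L-1}\,g_L .
\]
Under the strict hypothesis, $g_L$ is positive on $(0,\infty)$ and each $P_j$ preserves this property. \qed

\head{Proof of Theorem 2:} Let $f$ be the density of $x_1-u$. The walk $S_n$ has transition density $f(y-s)$. This satisfies the hypotheses of Lemma 2, because $|y-s|<y+s$ for $s,y>0$. If $f$ is strictly decreasing in $|x|$, it is positive everywhere and the strict hypothesis holds.

Apply Lemma 1 with $q_L=\sgn S_L$, so that $V_t(L)=\psi_{N_t,L}(S_{N_t})$. For an increasing policy it gives $E[\sgn S_{N_T}]\le E[\sgn S_{L_1}]=0$, with strict inequality under the stated conditions. Every $S_n$ has a density, so $P(S_{N_T}=0)=0$, and the claim follows. The decreasing case is symmetric. \qed

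\head{Proof of Theorem 3:} Take $q_L=z_L-u$. Integrability follows as in the proof of Theorem 1. For $L\ge N_t$,
\[
V_t(L)=(b_t-u)\prod_{j=N_t+1}^{L}(1-\alpha_j).
\]
The product is nonincreasing in $L$, and strictly decreasing if $0<\alpha_j<1$ for all $j>k$. Also $E[q_{L_1}]=(z_0-u)\prod_{j\le L_1}(1-\alpha_j)$. Now apply Lemma 1. \qed

\head{Proof of Theorem 4, part i):} Let $\mathcal F_t$ be generated by the gaps $D_1,\dots,D_t$ alone, and put $\Delta=u-v$. The counts $N_t$ and $M_t$ are $\mathcal F_t$-measurable. Define
\[
J_t=\frac{N_t}{\sigma_A^2}+\frac{M_t}{\sigma_B^2},\qquad w_t=\frac{M_t}{\sigma_B^2J_t},\qquad e_t=(1-w_t)(\bar x_t-u)+w_t(\bar y_t-v).
\]
Then $0<w_t<1$ and
\begin{equation}\label{split}
\bar x_t-u=w_t(D_t-\Delta)+e_t .
\end{equation}

We claim that, given $\mathcal F_t$, the pooled error $e_t$ is normal with mean zero and variance $1/J_t$. Let $G\in\mathcal F_t$ be an event of positive probability on which $(N_t,M_t)$ takes a single value $(n,n')$, and let $J$ be the corresponding value of $J_t$. The event $G$ is determined by $x_1,\dots,x_n,y_1,\dots,y_{n'}$. Adding a constant $\lambda$ to all payoffs of both alternatives changes no gap and no sample size. So $G$ has the same probability when the means are $u+\lambda$ and $v+\lambda$. The likelihood ratio of these $n+n'$ normal variables gives
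\[
P(G)=E\bigl[\exp(\lambda Je_t-\lambda^2J/2);\,G\bigr]\qquad\text{for all real }\lambda .
\]
Thus $e_t$ has the law $N(0,1/J)$ given any such $G$, which proves the claim.

By \eqref{split} and the independence of the unused payoffs, for $L\ge N_t$ the sum $S_L$ is normal given $\mathcal F_t$. Its mean and variance are
\[
\mu_t=N_tw_t(D_t-\Delta),\qquad \tau_t(L)^2=N_t^2/J_t+(L-N_t)\sigma_A^2 .
\]
Apply Lemma 1 with $b_t=D_t$ and $c=\Delta$. For $q_L=S_L/L$, integrability holds as in Theorem 1, and $V_t(L)=\mu_t/L$. For $q_L=\sgn S_L$ we get $V_t(L)=2\Phi(\mu_t/\tau_t(L))-1$. Both functions are strictly decreasing in $L$ when $D_t>\Delta$ and strictly increasing when $D_t<\Delta$. In both cases $E[q_{L_1}]=0$. Since $P(S_{N_T}=0)=0$, Lemma 1 gives the two inequalities and their strictness. \qed

\head{Proof of Theorem 4, part ii):} Centering the payoffs shifts all gaps by a constant, so we may take $u=v=0$. Assume that $E[\bar x_T]\le0$ for every $T$ and every gap policy. We show that both distributions are normal.

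\emph{Step 1: two preliminary facts.} Suppose that during the first $t$ periods A is sampled $k$ times on a fixed schedule, and let $X=S_k/k$. In period $t+1$, sample A another $k$ times if $D_t>d$, and otherwise not at all. Since $E[X]=0$, the final average has expectation
\[
E[X;D_t\le d]+\tfrac12E[X;D_t>d]=\tfrac12E[X;D_t\le d].
\]
Our assumption therefore implies, for every $d$ and every rule for sampling B on the basis of the gaps,
\begin{equation}\label{test}
E[X;D_t\le d]\le0\le E[X;D_t>d].
\end{equation}
Next, $kX^2$ has mean $\sigma_A^2$, and by the central limit theorem it converges in distribution to a variable with the same mean. So it is uniformly integrable in $k$. Hence, for every $\delta>0$,
\begin{equation}\label{ui}
E[kX^2;|X|\ge\delta]\to0\quad\text{and}\quad kE[\,|X|;|X|\ge\delta]\to0\qquad(k\to\infty).
\end{equation}

\emph{Step 2: B is normal.} For $\omega\in\mathbb R^n$ let $\bar\omega$ be the average of its coordinates. Fix $n$, a number $\delta>0$, and a Borel set $G\subset\{\omega:\bar\omega>\delta\}$. Sample A $k$ times in period one, and sample B once in each of the periods $1,\dots,n$. The gaps determine the vector $W=(y_1-X,\dots,y_n-X)$, because $W_1+\dots+W_j=-jD_j$. In period $n+1$, sample B another $r$ times if $W\notin G$, and not at all if $W\in G$.

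If $W\in G$, then $D_{n+1}<-\delta$. If $W\notin G$, then $D_{n+1}\to X$ almost surely as $r\to\infty$. So \eqref{test} with $d=-\delta$ gives, in the limit,
\[
E[X;W\in G]\le E[\,|X|;|X|\ge\delta].
\]
Let $g\ge0$ be a bounded $C^1$ function on $\mathbb R^n$, with bounded gradient, that vanishes where $\bar\omega\le\delta$. Apply the last inequality to the sets $\{g>a\}$ and integrate over $0<a<\sup g$. With $\Gamma(s)=E[g(y_1-s,\dots,y_n-s)]$ we obtain
\[
E[X\Gamma(X)]\le(\sup g)\,E[\,|X|;|X|\ge\delta].
\]
Multiply by $k$ and let $k\to\infty$. By \eqref{ui} the right side tends to zero. The left side equals $E[kX^2\rho(X)]$, where $\rho(s)=(\Gamma(s)-\Gamma(0))/s$ and $\rho(0)=\Gamma'(0)$. The function $\rho$ is bounded and continuous, so by \eqref{ui} the left side tends to $\sigma_A^2\Gamma'(0)$. Thus $\Gamma'(0)\le0$, that is,
\begin{equation}\label{grad}
E\Bigl[\sum_{i=1}^n\partial_ig(y_1,\dots,y_n)\Bigr]\ge0 .
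\end{equation}

Write $y=y_1$, and let $\mathcal C$ be the space of bounded $C^1$ functions on the line with bounded derivative. We claim that
\begin{equation}\label{imp}
\eta\in\mathcal C\ \text{ and }\ E[y\eta(y)]>0\quad\Longrightarrow\quad E[\eta'(y)]\ge0 .
\end{equation}
Rescale so that $|\eta|\le1/2$, and put $h=1+\eta$. Let $E_h$ denote expectation when the $y_i$ are independent, each having density $h/E[h(y)]$ with respect to its original law. Then $E_h[y]=E[y\eta(y)]/E[h(y)]>0$. Call this number $3\delta$. Choose a $C^1$ function $\gamma$ with values in $[0,1]$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. Apply \eqref{grad} to $g(\omega)=\gamma(\bar\omega)\prod_ih(\omega_i)$ and divide by $nE[h(y)]^n$. Writing $Y_n$ for the average of $y_1,\dots,y_n$, we get
\[
0\le E_h\Bigl[\gamma(Y_n)\,\frac1n\sum_{i=1}^n\frac{h'(y_i)}{h(y_i)}+\frac{\gamma'(Y_n)}n\Bigr].
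\]
By the law of large numbers and bounded convergence, the right side tends to $E_h[h'(y)/h(y)]=E[\eta'(y)]/E[h(y)]$ as $n\to\infty$. This proves \eqref{imp}.

Since $y$ is not degenerate, $E[y\tanh y]>0$. If $\eta_0\in\mathcal C$ and $E[y\eta_0(y)]=0$, then \eqref{imp} applies to $\tanh+s\eta_0$ for every real $s$, which forces $E[\eta_0'(y)]=0$. Every $\eta\in\mathcal C$ is such an $\eta_0$ plus a multiple of $\tanh$. Therefore
\[
E[\eta'(y)]=\kappa\,E[y\eta(y)]\quad\text{for all }\eta\in\mathcal C,\qquad \kappa=\frac{E[\tanh'y]}{E[y\tanh y]}>0 .
\]
This is Stein's identity. Taking $\eta(y)=\cos sy$ and $\eta(y)=\sin sy$ shows that the characteristic function $\chi$ of $y$ satisfies $\kappa\chi'(s)=-s\chi(s)$. So $\chi(s)=e^{-s^2/(2\kappa)}$, and B is normal.

\emph{Step 3: A is normal.} We use the theorem of Kagan, Linnik and Rao (1965): if $x_1,x_2,x_3$ are independent, identically distributed and nondegenerate with mean zero, and
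\[
\xi=E[x_1+x_2+x_3\mid x_2-x_1,\ x_3-x_1]
\]
vanishes almost surely, then they are normal. Suppose A is not normal. Then $\xi$ has mean zero, and its covariance with $x_1+x_2+x_3$ is $E[\xi^2]\in(0,\infty)$.

Let $k$ be a multiple of three. Sample B once in period one, and sample A once in each of the periods $1,\dots,k$. The gaps determine every $x_j-y_1$ with $j\le k$, and hence all differences among these $x_j$. So they determine the sum $H$ of the copies of $\xi$ formed from the $k/3$ disjoint consecutive triples. In period $k+1$, sample B another $r$ times if $H\ge0$, and not at all if $H<0$.

If $H<0$, then $D_{k+1}=X-y_1$. If $H\ge0$, then $D_{k+1}\to X$ almost surely as $r\to\infty$. Let $F$ be the distribution function of $y_1$, which is continuous and positive by Step 2. Then \eqref{test} with $d=1$ gives, in the limit,
\[
0\le E[X\,F(X-1);H<0]+E[\,|X|;|X|\ge1].
\]
Multiply by $\sqrt k$ and let $k\to\infty$. The last term tends to zero by \eqref{ui}. The pair $(\sqrt kX,H/\sqrt k)$ converges in distribution to a centered normal pair $(Z_1,Z_2)$ with positive covariance, and $\sqrt kX$ is bounded in $L^2$. So the first term tends to $F(-1)E[Z_1;Z_2<0]$, which is negative. This is a contradiction. \qed

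\head{Proof of Corollary 1:} It suffices to treat A. The argument for B is the same, with ties rounded down. To represent random division, let the sample size of A be the $U_t$-quantile of $\Bin(K_t,p_t)$, where the $U_t$ are uniform on $(0,1)$ and independent of each other and of the payoffs. Condition on the $U_t$. Under either kind of division the sample size is then nondecreasing in $p_t$, so (a) holds. In case i) it does not depend on $N_t$, so (b) holds too and Theorem 4 applies.

In case ii) we must check (b). Fix $t$ and a gap $b$. Write $K=K_t$, and let $R=N_t+M_t$, which is not random. For $k\le N\le R-k$ the share is $p(N)=\Phi(z(N))$, where
\[
z(N)=b/\sqrt{\nu(N)},\qquad \nu(N)=\sigma_A^2/N+\sigma_B^2/(R-N).
\]

\emph{Proportional division.} Treat $N$ as real. Since $|\nu'|\le\nu/k$, we have
\[
|p'(N)|\le\frac{|z|\phi(z)}{2k}\le\frac{\phi(1)}{2k}<\frac1{8k}.
\]
So $N+Kp(N)$ is nondecreasing when $K\le8k$, and rounding preserves this.

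\emph{Random division.} Put $p=p(N)$ and $\tilde p=p(N+1)$, where $k\le N<R-k$. By the quantile construction it is enough to prove the stochastic ordering
\begin{equation}\label{bin}
\Bin(K,p)\lst1+\Bin(K,\tilde p).
\end{equation}
This is trivial for $K=1$. For $2\le K\le k+1$, let $\lambda=K/(K-1)\ge(k+1)/k$. Each of the two terms of $\nu$ changes by a factor between $1/\lambda$ and $\lambda$ when $N$ rises by one. Hence so does $z^2$.

We use two inequalities. First, polar coordinates give $2\Phi(-a)=E\exp(-a^2/(2\sin^2\Theta))$ for $a\ge0$, with $\Theta$ uniform on $(0,\pi/2)$ (Craig, 1991). By Jensen's inequality,
\begin{equation}\label{tail}
\Phi(-\sqrt\lambda\,a)\ge\tfrac12\bigl(2\Phi(-a)\bigr)^\lambda\ge\Phi(-a)^\lambda .
\end{equation}
Second, let $\epsilon_1,\epsilon_2,\dots$ be independent standard exponential variables. For $0<s<1$ and $1\le j\le K$, the representation of order statistics due to R\'enyi (1953) gives
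\[
P(\Bin(K,s)\ge j)=P\Bigl(\sum_{i=j}^K\epsilon_i/i\ge-\log s\Bigr).
\]
For $2\le j\le K$ we have $\sum_{i=j-1}^K\epsilon_i/i\ge\sum_{i=j}^K\epsilon_{i-1}/(i-1)\ge\lambda\sum_{i=j}^K\epsilon_{i-1}/i$. Therefore
\begin{equation}\label{pow}
\Bin(K,s)\lst1+\Bin(K,s^\lambda).
\end{equation}
If $b\le0$, then \eqref{tail} gives $\tilde p\ge p^\lambda$, and \eqref{pow} gives \eqref{bin}. If $b>0$, then \eqref{tail} gives $1-p\ge(1-\tilde p)^\lambda$. So $\Bin(K,1-\tilde p)\lst1+\Bin(K,1-p)$ by \eqref{pow}, and subtracting both sides from $K$ gives \eqref{bin} again.

For strictness, condition also on the first $T-2$ periods. Then $N_{T-1}$ is fixed and $D_{T-1}$ has a nondegenerate normal law. The last sample of A therefore takes each of the values $0$ and $K_{T-1}$ with positive probability, so $N_T$ is not constant. \qed

\head{Proof of Theorem 5:} i) Let A pay $3$ with probability $1/4$ and $-1$ otherwise, so that $u=0$. Let B pay $2$ with probability $1/10$ and $-6$ otherwise. If $y_1=-6$, then A always leads and is sampled ten times, so its average has conditional mean zero. Given $y_1=2$, there are four cases:
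\[
\begin{array}{lccc}
\text{case} & \text{probability} & \text{leader after period two} & \text{mean of }\bar x_3\\ \hline
x_1=3,\ x_2=3 & 1/16 & \text{A} & 6/10\\
x_1=3,\ x_2=-1 & 3/16 & \text{B} & 1\\
x_1=-1,\ y_2=2 & 3/40 & \text{B} & -1\\
x_1=-1,\ y_2=-6 & 27/40 & \text{A} & -1/9
\end{array}
\]
Hence $E[\bar x_3]=\frac1{10}\bigl(\frac3{80}+\frac3{16}-\frac3{40}-\frac3{40}\bigr)=\frac3{400}>0$.

ii) Call the alternatives A, B and C. In period one, sample A $k$ times, with average $X$, and sample B and C once each. In period two, sample B once more if it leads C. Let $Y$ be the resulting average of B, which is independent of $X$. Given $(y_1+y_2)/2=y$, the first payoff of B minus that of C is normal with mean $y$ and variance $3/2$. So $Y$ has density
\[
f(y)=\phi(y)\Phi(-y)+\sqrt2\,\phi(\sqrt2\,y)\,\Phi\bigl(\sqrt{2/3}\,y\bigr).
\]
Since $f'(0)=\phi(0)^2(2/\sqrt3-1)>0$, we can fix $0<c_1<c_2$ with $f(c_1)<f(c_2)$.

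In period three, sample B another $r$ times if $Y-X>c_2$, and let $Y'$ be its average after that period. In period four, sample A another $k$ times if $X-Y'\ge-c_1$. No other draws are made. As in Step 1 above, $2E[\bar x_4]=E[X;Y'-X>c_1]$. As $r\to\infty$ this tends to
\[
E[X;\,c_1<Y-X\le c_2]+E[X;\,Y-X>c_2,\ X<-c_1].
\]
The variable $X$ is normal with variance $1/k$. So the second term is $o(1/k)$. Integration by parts shows that the first term equals
\[
\frac1kE[f(c_2+X)-f(c_1+X)]=\frac{f(c_2)-f(c_1)+o(1)}k .
\]
Choosing first $k$ and then $r$ large enough gives $E[\bar x_4]>0$. \qed

\head{Proof of Theorem 6:} Take $m=0$, let $\pi$ be the prior, and now put $S_n=x_1+\dots+x_n$. Define
\[
H_n(s)=\int\exp\Bigl(\frac{\theta s-n\theta^2/2}{\sigma^2}\Bigr)\pi(d\theta).
\]
This function is positive, and it is even because $\pi$ is symmetric. The sample sizes depend only on payoffs already seen, so they do not alter the likelihood. Hence $b_t=\sigma^2H_{N_t}'(S_{N_t})/H_{N_t}(S_{N_t})$. As a function of $S_{N_t}$ this is odd, and its derivative is the posterior variance divided by $\sigma^2$, which is positive. So $b_t$ has the sign of $S_{N_t}$.

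With $\theta$ integrated out, $(S_n)$ is a Markov chain with transition densities
\[
p_n(s,y)=\frac1\sigma\,\phi\Bigl(\frac{y-s}\sigma\Bigr)\frac{H_{n+1}(y)}{H_n(s)} .
\]
These satisfy the strict hypothesis of Lemma 2, because $H_n$ and $H_{n+1}$ are even and positive. Take $q_L=\sgn S_L$ and $c=0$, and let $\mathcal F_t$ be generated by the history of the first $t$ periods. Since $N_t$ is a stopping time of the chain, $V_t(L)=\psi_{N_t,L}(S_{N_t})$ for $L\ge N_t$. For an increasing policy, Lemmas 1 and 2 give
\[
E[\sgn b_T]=E[\sgn S_{N_T}]<E[\sgn S_{L_1}]=0 .
\]
As $P(b_T=0)=0$, this proves i). For a decreasing policy the inequality is reversed, which proves ii). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brannath, W., K\"onig, F., \& Bauer, P. (2006). Estimation in flexible two stage designs. \emph{Statistics in Medicine}, 25, 3366--3381.

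Broberg, P., \& Miller, F. (2017). Conditional estimation in two-stage adaptive designs. \emph{Biometrics}, 73, 895--904.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM}, 571--575.

Denrell, J. (2005). Why most people disapprove of me: Experience sampling in impression formation. \emph{Psychological Review}, 112, 951--978.

Denrell, J. (2007). Adaptive learning and risk taking. \emph{Psychological Review}, 114, 177--187.

Denrell, J. (2024). Adaptive sampling policies imply biased beliefs: A generalization of the hot stove effect. arXiv:2404.02591.

Denrell, J., \& March, J. G. (2001). Adaptation as information restriction: The hot stove effect. \emph{Organization Science}, 12, 523--538.

Kagan, A. M., Linnik, Yu. V., \& Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. \emph{Sankhy\=a, Series A}, 27, 405--406.

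Le Mens, G., \& Denrell, J. (2011). Rational learning and information sampling: On the ``naivety'' assumption in sampling explanations of judgment biases. \emph{Psychological Review}, 118, 379--392.

Nie, X., Tian, X., Taylor, J., \& Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. \emph{Proceedings of AISTATS}, 1261--1269.

R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4, 191--231.

Robbins, H., \& Siegmund, D. (1974). Sequential tests involving two populations. \emph{Journal of the American Statistical Association}, 69, 132--139.

Shin, J., Ramdas, A., \& Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? \emph{Advances in Neural Information Processing Systems}, 32. arXiv:1905.11397.

Shin, J., Rinaldo, A., \& Ramdas, A. (2020). On conditional versus marginal bias in multi-armed bandits. \emph{Proceedings of ICML}, PMLR 119. arXiv:2002.08422.

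Starr, N., \& Woodroofe, M. (1968). Remarks on a stopping time. \emph{Proceedings of the National Academy of Sciences}, 61, 1215--1218.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium}, 2, 583--602.

Wang, L., Chen, Y., \& Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

\endgroup
\end{document}
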